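# Asymptotic Domination of Monotone Signed Rank Estimators Via Minimum Distance Methods

Claude

*Autonomous unpublished manuscript*

**Summary.** The center of an unknown symmetric density $f$ is to be estimated. Each Cramér–von Mises weight on the quantile scale defines a minimum distance estimator that uses only signs and ranks. It is proved that every signed rank estimator with nonnegative, nondecreasing, square integrable scores is dominated in asymptotic variance, over all symmetric densities of finite Fisher information, by the estimator of exactly one weight. For bounded scores the same holds for maximal asymptotic mean square error under contiguous contaminations of a given Kolmogorov radius, with a weight depending on the radius. For the Hodges–Lehmann estimator the dominating weights run from that of Anderson and Darling to the standard one of Cramér and von Mises, and $\int f^2<\infty$ is the only regularity needed. Under the same condition, the standard Cramér–von Mises estimator never has larger maximal asymptotic bias than the Hodges–Lehmann estimator. Its relative efficiency is at least $0.9078\ldots$ at every radius, and this constant is sharp.

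## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f(x-\theta)$, where $f$ is symmetric about $0$ and has cdf $F$. When $F$ is known, $\theta$ can be estimated by minimizing the $L^2(H)$ distance between the sample cdf and the model. Millar, 1981, proved such estimators robust. He also showed that suitable measures $H$ reproduce, to first order, the median, the trimmed means and the Hodges–Lehmann (H/L) estimator.

Two remarks in his Sect. 3B prompt the present paper. The first, credited to Bickel, is that H/L is an adaptive form of the estimator with Lebesgue $H$, since it can be computed without knowing $F$. The second is that H/L might nevertheless be ranked below the standard Cramér–von Mises estimator, whose contamination neighborhoods are larger. Millar's theory cannot settle this ranking, because it judges each $H$ by its own loss function. So we ask: *is there a minimum distance estimator that, like H/L, needs no knowledge of $F$, and is at least as accurate as H/L at every density?*

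There is. Order the residuals $X_i-\theta$ by decreasing absolute value, and let $S_k(\theta)$ be the sum of the first $k$ signs. H/L solves $\sum_k S_k(\theta)=0$. Apart from the discretization of the weight, the dominating estimator minimizes

$$\sum_k \frac{S_k(\theta)^2}{k(2n-k)},$$

the Anderson–Darling distance between the sample and its reflection about $\theta$. Among densities of finite Fisher information its asymptotic variance is strictly smaller than that of H/L, except at the logistic. This is one case of a general correspondence between monotone rank scores and weights. The correspondence also covers contamination, and it gives an estimator that dominates the normal scores estimator.

The closest earlier results are those of Chernoff and Savage, 1958, that normal scores dominate the mean, and of Scholz, 1974, that a rank estimator dominates the $L$-estimator efficient at the same density. See also Gastwirth and Wolff, 1968. Our theorem adds a further term to this ordering: $L$-estimator, rank estimator, minimum distance estimator.

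Several ingredients are known. Distances between a sample and its reflection were used by Rothman and Woodroofe, 1972, and by Koul and de Wet, 1983. The weight that is efficient at one prescribed density was found by Boos, 1981, and Parr and de Wet, 1981. Numerical comparisons at particular densities appear in Boos, 1982, and Koul, 2002. I have not found the comparison at all densities, its converse, or the sharp constants in the literature.

Estimators that estimate the score function can also beat a fixed rank estimator in variance (Beran, 1974; Stone, 1975; for recent work on adaptation, Feng et al., 2024, and Wang and Gao, 2026). The estimators studied here estimate no density or score, and those that dominate H/L involve no smoothing or truncation.

Section 2 states the results, Sect. 3 gives examples, and Sect. 4 contains the proofs. Section 5 records an extension and the limits of what is proved.

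## 2. Statement of Main Results

Put $\bar F=1-F$. For $0<s\le1$ let $x(s)$ be the least $x\ge0$ with $2\bar F(x)=s$, and set

$$J(s)=2f(x(s)).$$

Then $\int_0^1J\,ds=2\int f^2$ and $\int_0^1J^2\,ds=4\int f^3$.

Let $\mathcal F$ be the class of symmetric $F$ with absolutely continuous density and finite Fisher information $I$. For $F\in\mathcal F$, the function $J$ is absolutely continuous, $J(0+)=0$ and $\int J'^2=I$. Conversely, every positive $J$ with these properties comes from some $F\in\mathcal F$: take $x(s)=\int_s^1dt/J(t)$.

**The estimators.** Define $S_0=0$ and

(2.1) $\quad S_k(\theta)=\sum_{i=1}^k\operatorname{sgn}\big(\tfrac12(X_{(i)}+X_{(n-k+i)})-\theta\big).$

Suppose $\theta$ is none of the averages $\frac12(X_i+X_j)$. The $k$ residuals of largest modulus include at least $i$ positive ones exactly when $X_{(n-i+1)}-\theta>\theta-X_{(k-i+1)}$. Hence (2.1) agrees with the description in Sect. 1. Plainly $S_k$ is nonincreasing in $\theta$.

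A *weight* is a nonzero measure $\Lambda$ on $(0,1]$ such that

(2.2) $\quad \sup_s s\,\Lambda[s,1]<\infty.$

Proportional weights are identified. Choose integers $k_n\ge1$ with $k_n/n\to0$ and $\Lambda[k_n/n,1]=O(n^{1/3})$. The choice $k_n=\lceil n^{2/3}\rceil$ always qualifies. When $\Lambda(ds)\le C\,ds/s$ we take $k_n=1$. The minimum distance estimator $\hat\theta_n$ is any measurable minimizer of

(2.3) $\quad \sum_{k=k_n}^n\Lambda\big[\tfrac kn,\tfrac{k+1}n\big)\,S_k(\theta)^2.$

The standard Cramér–von Mises weight is $ds$, and the Anderson–Darling weight is $ds/(s(2-s))$.

For $r\ge0$ and a measure $\nu$ on $(0,1]$, put $K_r(s,s')=\min(s,s')+r^2$ and

$$\|\nu\|_r^2=\iint K_r\,d\nu\,d\nu=\int_0^1\nu[s,1]^2\,ds+r^2\nu(0,1]^2.$$

The last term is omitted when $r=0$. Say that an estimator $T_n$ has *type* $\nu$ at $F$ if $\|\nu\|_0<\infty$ and

(2.4) $\quad n^{1/2}(T_n-\theta)=n^{-1/2}\sum_i\psi(X_i-\theta)+o_P(1),\qquad \psi(x)=\dfrac{\operatorname{sgn}(x)\,\nu[2\bar F(|x|),1]}{\int J\,d\nu}.$

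A nonnegative, nondecreasing, square integrable score function can be written $a(v)=\mu[1-v,1]$ with $\|\mu\|_0<\infty$. It is classical that its signed rank estimator has type $\mu$ at each $F\in\mathcal F$ with $\int J\,d\mu>0$ (see van Eeden, 1972). H/L has type $\mu=ds$ whenever $\int f^2<\infty$.

(2.5) **Theorem.** *Let $\Lambda$ be a weight and $M=\int J^2d\Lambda$.*

*(a) If $F\in\mathcal F$ and $M>0$, then $M<\infty$ and $\hat\theta_n$ has type $J\Lambda$.*

*(b) Suppose $\Lambda=w\,ds$, where $s^\gamma w(s)$ is bounded away from $0$ and $\infty$ for $\gamma=0$ or $\gamma=1$. Let $f$ be any symmetric density. If $M<\infty$, then $\hat\theta_n$ has type $J\Lambda$. If $M=\infty$, then $n^{1/2}(\hat\theta_n-\theta)\to0$ in probability.*

Type $J\Lambda$ gives exactly the influence curve of Millar's estimator, with $H$ the symmetrized image of $\Lambda$ under $x(\cdot)$. So $\hat\theta_n$ is an adaptive form of that estimator in Bickel's sense. Millar's condition $\int F(1-F)\,dH<\infty$ becomes $\int s\,d\Lambda<\infty$, and his fully robust case is that of finite $\Lambda$.

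**The risk.** Let $q$ be Lipschitz on $[0,1]$, with $q(0)=q(1)=0$ and $|q|\le r/2$. Suppose that $X_i-\theta$ has cdf $F+n^{-1/2}q\circ F$, which need not be symmetric. These laws are contiguous to the model. By Le Cam's third lemma, an estimator of type $\nu$ is asymptotically normal with variance $\|\nu\|_0^2/(\int J\,d\nu)^2$ and mean

$$-\int\big(q(s/2)+q(1-s/2)\big)\,\nu(ds)\Big/\int J\,d\nu.$$

The maximal bias over $q$ is therefore $r\,\nu(0,1]/\int J\,d\nu$, and the maximal asymptotic mean square error is

(2.6) $\quad R_r(\nu,J)=\|\nu\|_r^2\Big/\Big(\int J\,d\nu\Big)^2.$

This is the usual risk of infinitesimal robustness theory (Rieder, 1994), and $R_0$ is the asymptotic variance. We give the risk the value $\infty$ when the denominator vanishes. In the case $M=\infty$ of (2.5b), contiguity gives bias and risk $0$. One estimator *dominates* another at radius $r$ if its risk is no larger at any $F\in\mathcal F$.

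(2.7) **Theorem.** *Fix $r\ge0$. For a measure $\mu$ with $0<\|\mu\|_r<\infty$, define*

$$\alpha(s)=\int K_r(s,s')\,\mu(ds'),\qquad \Lambda_{\mu,r}(ds)=\mu(ds)/\alpha(s).$$

*(a) $\Lambda_{\mu,r}$ is a weight, finite if $r>0$. Its estimator dominates the rank estimator $\mu$ at radius $r$. The two risks are equal only when $J/\alpha$ is constant $\mu$-a.e.*

*(b) No other weight dominates this rank estimator at radius $r$.*

*(c) Every weight with $\int(s+r^2)\,d\Lambda<\infty$ dominates, at radius $r$, exactly one rank estimator with $\|\mu\|_r<\infty$ (up to the scale of $\mu$). It is itself dominated by no other weight.*

(2.8) **Corollary.** *Let $f$ be symmetric with $\int f^2<\infty$. The estimator with weight*

$$\frac{ds}{s(2-s)+2r^2}$$

*has risk at radius $r$ at most $(1+3r^2)/\big(12(\int f^2)^2\big)$, which is the risk of H/L. Within $\mathcal F$, equality holds only when $r=0$ and $F$ is logistic.*

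These weights, suitably scaled, tend to the standard weight as $r\to\infty$. The next result says exactly what is lost by using that limit at every radius.

(2.9) **Theorem.** *Let $f$ be symmetric with $\int f^2<\infty$. The maximal bias of the standard Cramér–von Mises estimator is at most that of H/L. At radius $r$, the risk of H/L divided by the risk of the Cramér–von Mises estimator is at least*

$$c(r)=\max_{0<t<\pi/2}\ 4\big(\tfrac13+r^2\big)\,t^3(\cot t-r^2t).$$

*The bound is attained by a truncated hyperbolic secant density. For every $r$,*

$$c(r)\ge c(0)=\max_t\tfrac43t^3\cot t=0.9078\ldots.$$

*The ratio is infinite when $\int f^3=\infty$.*

## 3. Examples

**(3A) Hodges–Lehmann Estimator.** Take $r=0$. At the Laplace density $J(s)=s$. The asymptotic variance is $4/3$ for H/L, $2(1-\log2)^2/(2\log2-1)^2\approx1.262$ for Anderson–Darling, and $6/5$ for Cramér–von Mises. At a uniform density $J$ is constant, so $M=\infty$ for the Anderson–Darling weight. That estimator then converges faster than $n^{-1/2}$, while H/L does not.

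By Hodges and Lehmann, 1956, the efficiency of H/L relative to the mean is at least $0.864$. The same bound therefore holds for the Anderson–Darling estimator, and the bound $0.864\,c(0)>0.784$ holds for the standard estimator. The second bound is nearly the best possible, since direct calculation at $f(x)=\frac34(1-x^2)_+$ gives $0.792$.

**(3B) Normal Scores.** Let $G\in\mathcal F$ have a log-concave density and let $J_G$ be its function $J$. The optimal scores for $G$ are $\mu[s,1]=J_G'(s)$. At $r=0$ they give $\alpha=J_G$, and $\mu/J_G$ is the weight that Boos and Parr–de Wet showed to be efficient at $G$. Theorem (2.7) says that it is at least as good as the optimal rank estimator for $G$ at every other $F\in\mathcal F$ as well.

For normal $G$ this weight is $ds/\varphi(\Phi^{-1}(s/2))^2$, that of de Wet and Venter, 1973. With $k_n=\lceil n^{2/3}\rceil$, its estimator has strictly smaller asymptotic variance than the normal scores estimator at every non-normal $F\in\mathcal F$.

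**(3C) Trimmed Means.** Consider the $L$-estimator that averages the midpoints of the $s/2$ and $1-s/2$ sample quantiles against $m(ds)$. Under the usual regularity conditions it has type $m/J$. Take $m=\alpha\mu$ and $A=\|\mu\|_r^2=\int\alpha\,d\mu$. Two applications of Schwarz's inequality give

$$\|m/J\|_r\,A^{1/2}\ge\int\frac{\alpha^2}{J}\,d\mu\ge\frac{A^2}{\int J\,d\mu}.$$

Hence, for positive $J$,

$$R_r(J\Lambda_{\mu,r},J)\le R_r(\mu,J)\le R_r(m/J,J).$$

For $r=0$ the second inequality is the comparison of Scholz. If $G$ in (3B) is one of Huber's least favorable distributions, then $m$ is Lebesgue measure on an interval $(s_0,1]$, and every $s_0\in(0,1)$ occurs. So in the variance comparison each trimmed mean is dominated by the estimator of a finite weight, namely $ds/J_G^2$ on $(s_0,1]$.

**(3D) Which $H$?** Suppose H/L is the standard to be beaten. By (2.7b) the choice is forced once the radius is given, and no one weight serves for two radii. If the radius is unknown, (2.9) gives quantitative support to Millar's preference for the standard estimator. It is never more biased than H/L, it loses less than ten percent in efficiency, and its possible gain is unbounded.

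## 4. Proofs

The comparison of risks occupies steps (i)–(iii). The limit theorem occupies steps (iv) and (v), which do not depend on the earlier steps.

**Step (i). Two Inequalities.**

(4.1) **Lemma.** *Let $K$ be a positive symmetric kernel and $\mu$ a nonzero measure. Suppose $\alpha=\int K(\cdot,s')\,\mu(ds')$ satisfies $A=\int\alpha\,d\mu<\infty$. Put $\Lambda=\mu/\alpha$. If $M=\int J^2d\Lambda<\infty$, then*

$$\iint K(s,s')J(s)J(s')\,\Lambda(ds)\Lambda(ds')\le M,\qquad \Big(\int J\,d\mu\Big)^2\le AM.$$

*Equality holds in the second if and only if $J/\alpha$ is constant $\mu$-a.e., and it then holds in the first also.*

*Proof.* Put $g=J/\alpha$, so that $J\Lambda=g\mu$ and $M=\int g^2\alpha\,d\mu$. The first inequality follows on integrating $2g(s)g(s')\le g(s)^2+g(s')^2$ against $K\,d\mu\,d\mu$. The second is Schwarz's inequality for $g$ and $1$ in $L^2(\alpha\mu)$. Q.E.D.

The first inequality is Schur's test. The quantity $M$ is familiar as the local Bahadur index of the corresponding quadratic test (Nikitin, 1995).

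**Step (ii). Proof of (2.7) and (2.8).** The function $\alpha$ is nondecreasing and $\alpha(s)\ge s\,\mu[s,1]$. Hence $\Lambda_{\mu,r}[s,1]\le1/s$, which is (2.2). For $r>0$ we have $\alpha\ge r^2\mu(0,1]$, so the weight is finite. Apply (4.1) with $K=K_r$. When $0<M<\infty$ it gives

(4.2) $\quad R_r(J\Lambda_{\mu,r},J)\le 1/M\le R_r(\mu,J).$

If $M=0$, both risks are infinite. With (2.5a), this proves (a).

For (b), note that $\int\alpha\,d\nu$ is the inner product of $\mu$ and $\nu$ associated with $\|\cdot\|_r$. Therefore

(4.3) $\quad R_r(\nu,\alpha)\ge\|\mu\|_r^{-2}=R_r(\mu,\alpha),$

with equality only if $\nu$ is a multiple of $\mu$. Let $\Lambda$ dominate $\mu$. If $r=0$, then $\alpha$ is the function $J$ of some $F\in\mathcal F$. So (4.3) forces $\alpha\Lambda$ to be a multiple of $\mu$, as required.

If $r>0$, use instead $J_\eta=\alpha\min(1,s/\eta)$. This is Lipschitz and comes from a member of $\mathcal F$. Let $\eta\downarrow0$, so that $R_r(\mu,J_\eta)\to\|\mu\|_r^{-2}$. For finite $\Lambda$, monotone convergence gives $R_r(\alpha\Lambda,\alpha)\le\|\mu\|_r^{-2}$, and we conclude as before.

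Suppose $\Lambda$ is infinite. Domination requires $\int J_\eta\,d\Lambda<\infty$. This integral tends to infinity, while the contribution of each $[\varepsilon,1]$ stays bounded. Hence

$$\limsup_{\eta\downarrow0}\frac{\int J_\eta^2\,d\Lambda}{\int J_\eta\,d\Lambda}\le\alpha(0+)=r^2\mu(0,1].$$

The bias term alone now gives

$$\liminf_{\eta\downarrow0} R_r(J_\eta\Lambda,J_\eta)\ge\big(r\,\mu(0,1]\big)^{-2}>\|\mu\|_r^{-2},$$

a contradiction. This proves (b).

For (c), the kernel $K_r$ defines a Hilbert–Schmidt operator on $L^2(\Lambda)$, because $K_r(s,s')^2\le(s+r^2)(s'+r^2)$. The kernel is strictly positive. By Jentzsch's theorem the operator has a positive eigenfunction $g$, unique up to a factor. The measure $\mu=g\Lambda$ has $\|\mu\|_r<\infty$, and $\Lambda_{\mu,r}$ is a multiple of $\Lambda$. So $\Lambda$ dominates $\mu$.

If $\Lambda$ also dominates $\mu'$, then by (b) the corresponding $\alpha'$ is a positive eigenfunction in $L^2(\Lambda)$. Thus $\mu'$ is a multiple of $\mu$. Finally, any weight that dominates $\Lambda$ dominates $\mu$, and so equals $\Lambda$ by (b).

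For (2.8), take $\mu=ds$, so that $\alpha=\frac12\big(s(2-s)+2r^2\big)$ and $\|\mu\|_r^2=\frac13+r^2$. The weight satisfies the hypothesis of (2.5b). If $M=\infty$ the risk is zero, and otherwise (4.2) applies. Equality requires $J$ to be a multiple of $\alpha$. In $\mathcal F$ we have $J(0+)=0$, so this forces $r=0$ and makes $f$ proportional to $F(1-F)$. Then $F$ is logistic. Q.E.D.

**Step (iii). Proof of (2.9).** Write

$$P=\int J\,ds,\qquad M=\int J^2ds,\qquad B=\iint\min(s,s')J(s)J(s')\,ds\,ds'.$$

If $M=\infty$, the Cramér–von Mises estimator has bias and risk zero, so assume $M<\infty$. The two maximal biases are $rP/M$ and $r/P$, and $P^2\le M$. This proves the first assertion.

Fix $t\in(0,\pi/2)$ and put $J_0(s)=\cos(t(1-s))$. Since $J_0''=-t^2J_0$, $J_0'(1)=0$ and $\int J_0=t^{-1}\sin t$,

$$J_0(s)=\int_0^1\big(t^2\min(s,s')+t\cot t\big)J_0(s')\,ds'.$$

Apply (4.1) to this kernel with $\mu=J_0\,ds$, for which $\Lambda=ds$. The result can be written

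$$t^2(B+r^2P^2)+t(\cot t-r^2t)P^2\le M,$$

with equality for $J=J_0$. When $\cot t>r^2t$, the inequality between arithmetic and geometric means gives

$$4t^3(\cot t-r^2t)\,(B+r^2P^2)P^2\le M^2.$$

The ratio of the risks is $(\frac13+r^2)M^2/\big(P^2(B+r^2P^2)\big)$, so it is at least $c(r)$.

The maximum defining $c(r)$ is positive and is attained at an interior point $t$. There

$$3\cot t-4r^2t=t/\sin^2t.$$

For $J=J_0$ we have $M=\frac12(1+t^{-1}\sin t\cos t)$, and the last equation says precisely that $t(\cot t-r^2t)P^2=M/2$. So the two terms in the mean inequality are equal, and $c(r)$ is attained. The density belonging to $J_0$ is $\frac12\operatorname{sech}(tx)$, restricted to the symmetric interval on which it has mass one.

The variance ratio is at least $c(0)$ and the bias ratio is at least $1\geq c(0)$. Hence $c(r)\ge c(0)$. For $r=0$ the maximizer solves $\sin2t=2t/3$, so $t=1.1394\ldots$ and $c(0)=0.9078\ldots$. Q.E.D.

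**Step (iv). Proof of (2.5a).** Take $\theta=0$. Let $e_n$ be the empirical process of the uniform variables $\bar F(X_i)$, and define

$$Z_n(s,h)=n^{-1/2}S_{\lfloor ns\rfloor}(hn^{-1/2}),\qquad W_n(s)=e_n(s/2)+e_n(1-s/2).$$

Thus $W_n(s)=n^{-1/2}\sum_i\operatorname{sgn}(X_i)\,1\{2\bar F(|X_i|)\le s\}$, with covariance $\min(s,s')$. Let $|\cdot|_n$ and $\langle\,,\rangle_n$ be the norm and inner product of $L^2(\Lambda_n)$, where $\Lambda_n$ is $\Lambda$ restricted to $[k_n/n,1]$. Then $n^{1/2}\hat\theta_n$ minimizes $|Z_n(\cdot,h)|_n$.

Put $\delta=hn^{-1/2}$ and suppose that $\delta$ is none of the averages $\frac12(X_i+X_j)$. Choose $t\ge0$ so that exactly $\lfloor ns\rfloor$ of the $|X_i-\delta|$ exceed $t$ and none equals $t$. Set $p_\pm=\bar F(t\pm\delta)$. Counting the observations in the two tails gives

(4.4) $\quad Z_n(s,h)=-n^{1/2}\displaystyle\int_{t-\delta}^{t+\delta}f+e_n(p_+)+e_n(1-p_-),$

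(4.5) $\quad |p_++p_--s|\le n^{-1}+2n^{-1/2}\sup|e_n|.$

These two relations hold for any symmetric density.

Now let $F\in\mathcal F$. By Schwarz's inequality,

$$|f(y)-f(y')|^2\le I\,|F(y)-F(y')|,$$

and in particular $f$ is bounded. For $|h|\le\log n$, boundedness of $f$ and (4.5) give $|p_\pm-s/2|\le Cn^{-1/2}\log n$, simultaneously in $s$ and $h$, with probability tending to one. Consequently $f=\frac12J(s)+O(n^{-1/4}\log^{1/2}n)$ throughout the interval of integration in (4.4).

The oscillation of $e_n$ over intervals of length $Cn^{-1/2}\log n$ is $O_P(n^{-1/4}\log n)$ (Stute, 1982). Therefore

$$\sup_{s,\ |h|\le\log n}|Z_n(s,h)-W_n(s)+hJ(s)|=O_P(n^{-1/4}\log^2n).$$

The finitely many excluded values of $h$ are covered by monotonicity. Since $\Lambda_n$ has mass $O(n^{1/3})$,

(4.6) $\quad \sup_{|h|\le\log n}|Z_n(\cdot,h)-W_n+hJ|_n=O_P(n^{-1/12}\log^2n).$

Let $C_0$ be the supremum in (2.2). For absolutely continuous $g$ with $g(0)=0$, Fubini's theorem and Hardy's inequality give

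$$\int g^2d\Lambda\le2C_0\int_0^1|gg'|\,\frac{ds}s\le4C_0\int_0^1g'^2\,ds.$$

Hence $M<\infty$. Also $\int g'(s)\,(J\Lambda)[s,1]\,ds=\int gJ\,d\Lambda$, so by duality $\|J\Lambda\|_0^2\le4C_0M$. It follows that $|J|_n^2\to M$ and that

$$\hat h_n=\frac{\langle W_n,J\rangle_n}{|J|_n^2}=\frac1M\int W_n\,J\,d\Lambda+o_P(1)=O_P(1).$$

The middle expression is the right side of (2.4) for $\nu=J\Lambda$.

By (2.2), $E|W_n|_n^2=\int s\,d\Lambda_n=O(\log n)$. So (4.6) implies, uniformly for $|h|\le\log n$,

(4.7) $\quad |Z_n(\cdot,h)|_n^2=|J|_n^2\,(h-\hat h_n)^2+|W_n-\hat h_nJ|_n^2+o_P(1).$

It remains to exclude large $h$. For $h\ge\log n$ we have $Z_n(\cdot,h)\le Z_n(\cdot,\log n)$. Taking negative parts and using $J\ge0$,

(4.8) $\quad |Z_n(\cdot,h)|_n\ge|Z_n(\cdot,\log n)^-|_n\ge|J|_n\log n-|W_n|_n-o_P(1).$

With probability tending to one this exceeds $|Z_n(\cdot,0)|_n=O_P(\log^{1/2}n)$. The range $h\le-\log n$ is handled in the same way. Thus (4.7) gives $n^{1/2}\hat\theta_n=\hat h_n+o_P(1)$. Q.E.D.

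**Step (v). Proof of (2.5b).** Here $k_n=1$ and $Z_n(s,h)=0$ for $s<1/n$. We may therefore use the norm $|\cdot|_\Lambda$ of $L^2(\Lambda)$ itself. Note that $\int s\,d\Lambda<\infty$.

Fix $h\geq0$; negative $h$ is treated by reflection. Let $t_0\ge0$ solve $\bar F(t_0+\delta)+\bar F(t_0-\delta)=s$, and put

$$D_\delta(s)=\bar F(t_0-\delta)-\bar F(t_0+\delta),\qquad Y_n(s)=Z_n(s,h)+n^{1/2}D_\delta(s).$$

*Moment bounds.* The number $N$ of indices with $|X_i-\delta|>t_0$ is binomial $(n,s)$. The sum of their signs is $S_N(\delta)$, which has mean $-nD_\delta(s)$ and variance at most $ns$. Moreover

$$|S_{\lfloor ns\rfloor}(\delta)-S_N(\delta)|\le|N-ns|+\min(1,ns).$$

Hence $EY_n(s)^2\le9s$, and $EY_n(s)^4$ is bounded in $n$.

*Pointwise limits.* For almost every $s$, the cdf $F$ has the finite positive derivative $\frac12J(s)$ at $x(s)$. Fix such an $s$. Since $\bar F(t_0+\delta)\le s/2\le\bar F(t_0-\delta)$, the interval $[t_0-\delta,t_0+\delta]$ contains $x(s)$. So

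(4.9) $\quad n^{1/2}D_\delta(s)\to hJ(s).$

For fixed $b$, differentiability also gives

$$\bar F(y+\delta)+\bar F(y-\delta)=s-bJ(s)n^{-1/2}+o(n^{-1/2})\quad\text{at }y=x(s)+bn^{-1/2}.$$

The left side is monotone in $y$. By (4.5), the point $t$ in (4.4) is therefore $x(s)+O_P(n^{-1/2})$. Then (4.4), (4.9) and the asymptotic equicontinuity of $e_n$ show that $Y_n(s)-W_n(s)\to0$ in probability.

By the fourth moment bound this convergence holds in mean square. The mean square is at most $16s$, so dominated convergence yields

(4.10) $\quad E|Y_n-W_n|_\Lambda^2\to0.$

*The case $M=\infty$.* For each $h>0$, (4.9) and Fatou's lemma give $n^{1/2}|D_\delta|_\Lambda\to\infty$. Since $|Y_n|_\Lambda=O_P(1)$, we get $|Z_n(\cdot,h)^-|_\Lambda\to\infty$ in probability, while $|Z_n(\cdot,0)|_\Lambda=O_P(1)$. By monotonicity, as in (4.8), $n^{1/2}\hat\theta_n<h$ with probability tending to one. Reflection completes this case.

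*The case $M<\infty$.* We show that (4.9) holds in $L^2(\Lambda)$; only $h>0$ needs proof. Let $j(u)=f(F^{-1}(u))$, which is symmetric about $\frac12$. The function $g(u)=u^{-\gamma/2}j(u)$ lies in $L^2(0,1)$ because $M<\infty$.

The interval $L=[s/2,(s+D_\delta(s))/2]$ lies in $[s/2,s]$ and in the image of $[t_0-\delta,t_0+\delta]$ under $\bar F$. Hence $\int_Ldu/j\le2\delta$. Schwarz's inequality gives $|L|^2\le2\delta\int_Lj$, and $|L|=D_\delta(s)/2$. Therefore, when $D_\delta(s)>0$,

$$s^{-\gamma/2}\,\frac{D_\delta(s)}{\delta}\le\frac4{|L|}\int_Lg\,du\le4g^*(s/2),$$

where $g^*$ is the uncentered Hardy–Littlewood maximal function of $g$. Since $g^*\in L^2$, dominated convergence applies to (4.9).

Together with (4.10), this shows that $|Z_n(\cdot,h)-W_n+hJ|_\Lambda\to0$ in probability for each $h$. The convergence is uniform on bounded sets of $h$, since $Z_n$ is monotone in $h$ and $J\in L^2(\Lambda)$. Also $|W_n|_\Lambda=O_P(1)$ and $\|J\Lambda\|_0^2\le M\int s\,d\Lambda<\infty$. The argument of (4.7) and (4.8), with a large constant in place of $\log n$, now finishes the proof. Q.E.D.

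## 5. Extensions

**(5A) General One-Parameter Families.** Lemma (4.1) does not require $J$ to be positive or the model to be symmetric. Consider any one-parameter family with continuous cdf $F$ at the true value, and write Millar's derivative there as $\xi=-j\circ F$. Take $H=dF/(F(1-F))$ and suppose that his hypotheses hold. His expansion gives the asymptotic variance

$$\iint(\min(u,v)-uv)\,j(u)j(v)\,\Lambda(du)\Lambda(dv)\Big/\Big(\int j^2d\Lambda\Big)^2,\qquad \Lambda(du)=\frac{du}{u(1-u)}.$$

Apply (4.1) with the kernel $\min(u,v)-uv$ and $\mu=du$. The variance is then at most $1/\big(12(\int j\,du)^2\big)$. This is the usual asymptotic variance of the estimator that solves $\sum_iF_\theta(X_i)=n/2$, the analogue of H/L in that family.

**(5B) Scope of the Results.** All comparisons here are first order and are made at a fixed density. In (2.6) the supremum over contaminations is taken after the limit in $n$. I have not proved that the expansion of $\hat\theta_n$ is uniform over a whole Kolmogorov ball, which includes contaminations oscillating on the scale $n^{-1/2}$. No claim is made about finite samples or breakdown points.
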